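# Multiplier rules for quasiconvex programs up to a change of scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solutions of a quasiconvex program are unchanged by an increasing transformation of the objective, but the multiplier rule based on Plastria's subdifferential is not. We ask when some transformation makes the rule valid. For continuous inf-compact objectives on $\mathbb R^n$ without nonglobal local minimizers, we give exact criteria for validity at almost every transformed value, for Lipschitz rescaling, and for validity at all right-hand sides of one smooth convex constraint. In contrast, the existence of a transformation that works at every point is a $\Sigma^1_2$-complete property for $n\ge2$. This remains true for $C^\infty$ pseudoconvex functions on $\mathbb R^3$ with unbounded sublevel sets, and for planar programs with two linear constraints and variable right-hand sides.

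Key words: lower subdifferential, multiplier rule, Plastria function, projective set, quasiconvex programming, rescaling.

Mathematics Subject Classification: 90C26, 26B25, 52A41, 03E15

## 1 Introduction

This paper studies how far the optimality conditions of Linh and Penot [10] reach when the objective may be rescaled. They showed that the inclusion $0\in\partial^<f(x)+N(C,x)$ characterizes the minimizers of an upper semicontinuous function $f$ on a convex set $C$, provided that $x$ is not an unconstrained local minimizer and $f$ is a *Plastria function* at $x$. They regarded the last assumption as stringent and gave three sufficient conditions for it, based on convex transformability, calmness and differentiability.

The assumption concerns the numerical values of $f$, whereas the program depends only on its sublevel sets. For instance, $|x|$ is a Plastria function on the unit sphere, but $(|x|-1)^{1/3}$ has no lower subgradient there. (The second part of [10, Prop. 1] should therefore be read with the assumption, used in its proof, that the outer function has a lower subgradient.) So the natural question is for which $f$ there is an increasing $\varphi$ such that $\varphi\circ f$ is a Plastria function.

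We work with continuous quasiconvex functions on $\mathbb R^n$ that attain their minimum and have no other local minimizers. For those with compact sublevel sets, Section 3 shows that the Plastria property can always be arranged on a prescribed meagre set of levels. It also gives exact criteria for arranging it at almost every value of $\varphi\circ f$, and for making $\varphi\circ f$ Lipschitz. Section 5 gives an exact criterion for programs with one smooth convex constraint.

The main result, Theorem 6, shows that no such criterion exists when all points are considered. For $n\geq2$ the class of rescalable functions is $\Sigma^1_2$-complete, so it is as complicated as its definition permits. In particular, it cannot be described by a statement "for every $p$ there is $p'$ such that a Borel condition holds", even if $p$ and $p'$ range over sequences, compact sets or continuous functions. Nor can a Borel procedure produce a suitable $\varphi$ whenever one exists. These conclusions hold already for $C^\infty$ pseudoconvex functions of three variables. They also hold for inf-compact functions with any prescribed modulus of continuity $\omega$ such that $\omega(d)/d\to\infty$ as $d\to0$, although Lipschitz functions need no rescaling [10, 14].

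The closest earlier problem is that of making $\varphi\circ f$ convex. It was studied by de Finetti [5] and Fenchel [6]; Kannai [7] gave necessary and sufficient conditions, and Debreu [4] found a canonical transformation. Lipschitz representations of preferences appear in [11], and chain rules for lower subdifferentials in [13]. More recent work uses other subdifferentials [9, 16] or quantitative classes between convex and quasiconvex functions [12]. We know of no earlier characterization or complexity result for the present problem.

We borrow two ideas. Building functions from the support functions of their sublevel sets is classical; see [3, 6, 7]. Obtaining $\Sigma^1_2$-completeness from the freedom to pass to a sparse subsequence, whose terms bound a witness, is in the spirit of [1, 2, 17].

## 2 Preliminaries: scales and regular levels

We write $\mathbb S$ for the Euclidean unit sphere, $N(C,x)$ for the normal cone to a convex set, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. Intervals are nondegenerate. The Plastria subdifferential is
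$$\partial^<f(x):=\{x^*: f(y)-f(x)\ge\langle x^*,y-x\rangle\ \text{ whenever } f(y)<f(x)\}.$$
Requiring the inequality whenever $f(y)\le f(x)$ gives the Gutiérrez subdifferential $\partial^\le f(x)$. A quasiconvex $f$ is a *Plastria function* at $x$ if $N(\{f<f(x)\},x)=\mathbb R_+\partial^<f(x)$. It is a *Gutiérrez function* at $x$ if $N(\{f\le f(x)\},x)=\mathbb R_+\partial^\le f(x)$.

Let $\mathcal Q_n$ be the set of continuous quasiconvex functions $f:\mathbb R^n\to\mathbb R$ with $\min f=0$ whose local minimizers are all global. Let $\mathcal Q_n^c$ consist of those with compact sublevel sets. A *level* is a positive value of $f$. Put
$$K_t:=\{f\le t\},\qquad h(t,u):=\sup_{y\in K_t}\langle u,y\rangle .$$
For a level $t$, the open convex set $\{f<t\}$ is dense in $K_t$. Hence it is the interior of $K_t$, and $\{f=t\}$ is the boundary.

If $f\in\mathcal Q_n^c$, then $h$ is continuous on $\mathbb R_+\times\mathbb S$, and each $h(\cdot,u)$ increases strictly to $+\infty$. Conversely, suppose the support functions of nonempty compact convex sets $K_t$, $t\geq0$, have these two properties. Then $f(x):=\min\{t:x\in K_t\}$ belongs to $\mathcal Q_n^c$, since $\{f\le t\}=K_t$ and, by compactness of $\mathbb S$, $\{f<t\}=\operatorname{int}K_t$ for $t>0$.

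A *scale* is a continuous strictly increasing function $\varphi:\mathbb R_+\to\mathbb R$. Let $u\in\mathbb S$ be normal to $K_t$ at some point. A strictly increasing $\varphi$ *fits* $(t,u)$ if, for some $r>0$,
$$\varphi(t)-\varphi(s)\le r\,\big(h(t,u)-h(s,u)\big)\qquad\text{for all }s\in[0,t).\tag{1}$$
By monotonicity, it suffices to check this for $s$ close to $t$. If the identity fits $(t,u)$, so does every Lipschitz scale.

**Lemma 1** *Let $f\in\mathcal Q_n$, $f(x)=t>0$, and let $\varphi$ be strictly increasing. Then $\partial^<(\varphi\circ f)(x)=\partial^\le(\varphi\circ f)(x)$. This set consists of the vectors $ru$ with $r>0$ and $u\in\mathbb S\cap N(K_t,x)$ for which (1) holds.*

**Proof.** The zero vector is not a lower subgradient, because $t>0$. If $ru$ is one, then $\langle u,y-x\rangle<0$ on $\{f<t\}$, so $u\in N(K_t,x)$. This also shows that $ru$ is a Gutiérrez subgradient. For $s<t$ and $y\in K_s$ we have $\varphi(t)-\varphi(s)\le r\langle u,x-y\rangle$, and the infimum over $y$ gives (1). For the converse, apply (1) with $s=f(y)$. $\square$

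A level $t$ is *regular for* $\varphi$ if $\varphi$ fits $(t,u)$ for every unit normal $u$ of $K_t$. A scale is *regular* if all levels are regular for it.

**Proposition 2** *For $f\in\mathcal Q_n$, a scale $\varphi$ and a level $t$, the following are equivalent:*

(a) *$t$ is regular for $\varphi$;*

(b) *$\varphi\circ f$ is a Plastria function, or equivalently a Gutiérrez function, at every point of $\{f=t\}$;*

(c) *for every convex set $C$, a point $x\in C$ with $f(x)=t$ minimizes $f$ on $C$ if and only if*
$$0\in\partial^<(\varphi\circ f)(x)+N(C,x).\tag{2}$$

**Proof.** Since $N(K_t,x)\ne\{0\}$ when $f(x)=t$, Lemma 1 shows that (a) and (b) are equivalent.

The implication from (b) to (c) is [10, Props. 4 and 5], and we recall the argument. If $x$ is a minimizer, separating $\{f<t\}$ from $C$ gives a unit vector $u\in N(K_t,x)\cap(-N(C,x))$, and a multiple of $u$ is a lower subgradient. Conversely, a lower subgradient $x^*$ satisfies $\langle x^*,y-x\rangle<0$ on $\{f<t\}$, so this set misses $C$ if $-x^*\in N(C,x)$.

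Finally, (c) gives (a) on taking $C=\{y:\langle u,y-x\rangle\ge0\}$ for $u\in\mathbb S\cap N(K_t,x)$. $\square$

## 3 Criteria for the existence of a scale

In this section $f\in\mathcal Q_n^c$, so every unit vector is a normal of every $K_t$. The first result needs no further assumption. The set $M$ in it may have full measure.

**Proposition 3** *For every meagre set $M\subset(0,\infty)$ there is a scale for which all levels in $M$ are regular.*

**Proof.** Cover $M$ by an increasing sequence of closed nowhere dense sets $M_k$. Let $(I_j)_{j\geq1}$ list the rational open intervals in $(0,\infty)$, and choose $a_j<b_j<c_j$ with $[a_j,c_j]\subset I_j\setminus M_j$. The set $[a_j,b_j]\setminus\bigcup_kM_k$ contains a Cantor set. On it, choose a nonzero atomless measure $\mu_j$ of mass at most
$$2^{-j}\min\Big\{1,\ \min_{u\in\mathbb S}\big(h(c_j,u)-h(b_j,u)\big)\Big\}.$$
Then $\varphi(t):=\sum_j\mu_j([0,t])$ is a scale.

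Let $t\in M_k$ be positive. For $s$ close to $t$, the interval $[s,t]$ misses the supports of $\mu_1,\dots,\mu_{k-1}$. If $j\ge k$ and $\mu_j([s,t])>0$, then $s<b_j<c_j<t$, so $\mu_j([s,t])\le2^{-j}(h(t,u)-h(s,u))$ for all $u$. Summation shows that $t$ is regular. $\square$

**Example.** Meagreness cannot be weakened. In the plane let
$$h(t,u)=\int_0^t|u_1+ru_2|\,dr,$$
so that $f$ is, up to a linear change of variables, the minimal time function of the double integrator. For the unit vectors $u$ orthogonal to $(1,t)$ we have $h(t,u)-h(s,u)\le(t-s)^2/2$. So each regular level of a scale $\varphi$ lies in one of the closed sets
$$\{t:\varphi(t)-\varphi(s)\le k(t-s)^2\text{ for all }s\in[0,t)\},\qquad k\geq1.$$
These sets are nowhere dense, since $\varphi$ would be constant on any interval contained in one of them.

It is more demanding to measure the exceptional levels in the new scale. Here a single test scale decides the matter. Fix $u_0\in\mathbb S$, put $\psi(t):=h(t,u_0)-h(0,u_0)$, and let $G$ be the set of levels regular for $\psi$. Its complement in $(0,\infty)$ is the projection of a Borel set, so $G$ and $\psi(G)$ are measurable.

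**Proposition 4** *There is a scale $\varphi$ whose nonregular levels have a null image under $\varphi$ if and only if $\psi(G)$ has positive measure in every subinterval of $\mathbb R_+$.*

**Proof.** Replacing $f$ by $\psi\circ f$, we may assume that $\psi$ is the identity. If the condition holds, $\varphi(t):=|G\cap[0,t]|$ is a Lipschitz scale. The levels in $G$ are regular for it, and it maps the complement of $G$ to a null set.

Conversely, let $\varphi$ be such a scale, let $\theta:=\varphi^{-1}$, and let $J$ be an interval. There is a Borel set $Y$ of full measure in $\varphi(J)$ such that, for $y\in Y$, the level $t=\theta(y)$ is regular for $\varphi$ and $\theta'(y)$ exists and is finite. Finiteness gives $t-s=O(\varphi(t)-\varphi(s))$ as $s\uparrow t$, so $t\in G$. Since $\varphi$ fits $(t,u_0)$, we also have $\theta'(y)>0$. Therefore $|G\cap J|\ge|\theta(Y)|\ge\int_Y\theta'>0$. $\square$

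Uniform bounds are governed by the familiar shortest-chain construction. Let $I\subset\mathbb R_+$ be an interval, and let a nonempty set $U(t)\subset\mathbb S$ be given for each $t\in I$. For $s<t$ and $a<c$ in $I$, put
$$d(s,t):=\inf_{u\in U(t)}\big(h(t,u)-h(s,u)\big),\qquad D(a,c):=\inf\sum_{i=1}^k d(t_{i-1},t_i),\tag{3}$$
where the second infimum is over all finite chains $a=t_0<\dots<t_k$ in $I$ with $t_k\ge c$.

**Proposition 5** *There is a scale with $\varphi(t)-\varphi(s)\le d(s,t)$ for all $s<t$ in $I$ if and only if $D(a,c)>0$ for all $a<c$ in $I$. When $I=\mathbb R_+$ and $U(t)=\mathbb S$, this is equivalent to the existence of a scale making $\varphi\circ f$ Lipschitz.*

**Proof.** Such a scale gives $D(a,c)\ge\varphi(c)-\varphi(a)>0$.

Conversely, set $D(a,t):=0$ for $t\le a$. Since $d(\cdot,t)$ is nonincreasing, appending $t$ to a chain when necessary gives
$$0\le D(a,t)-D(a,s)\le d(s,t)\qquad(s<t).$$
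For a sequence $(a_j)_{j\ge1}$ dense in $I$, put $\varphi:=\sum_j2^{-j}D(a_j,\cdot)$. This function is strictly increasing and satisfies the required inequality. By continuity of $h$, it is continuous and is bounded on bounded subsets of $I$. It therefore extends to a scale.

For the last assertion, we show that the inequality means that $\varphi\circ f$ is $1$-Lipschitz. If $f(y)=s<t=f(x)$ and $u$ is a unit normal to $K_t$ at $x$, then
$$|x-y|\ge h(t,u)-h(s,u),\tag{4}$$
which gives one implication. For the other, take $u\in\mathbb S$ and $y\in K_s$ with $\langle u,y\rangle=h(s,u)$. Then $f\ge t$ at the point $y+(h(t,u)-h(s,u))u$. $\square$

## 4 The complexity of the rescaling problem

We use the following standard facts from [8, §§14 and 37]. A subset of a Polish space is $\Sigma^1_2$ if it is a projection of a coanalytic set, and $\Pi^1_2$ if its complement is $\Sigma^1_2$. Coanalytic sets are $\Pi^1_2$ and are closed under countable unions. The Cantor space $\mathcal C:=\{0,1\}^{\mathbb N}$ has $\Sigma^1_2$ subsets that are not $\Pi^1_2$. Every $\Sigma^1_2$ set $A\subset\mathcal C$ has the form
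$$A=\{z:\ \exists\alpha\in\mathcal C\ \ \forall\beta\in\mathbb N^{\mathbb N}\ \ (z,\alpha,\beta)\notin\Gamma\}\tag{5}$$
with $\Gamma$ closed. A $\Sigma^1_2$ set is *complete* if every such $A$ is its preimage under a continuous map. Function spaces carry the topology of locally uniform convergence.

**Theorem 6** *Let $n\ge2$ and let $A\subset\mathcal C$ be $\Sigma^1_2$. Let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing, with $\omega(0)=0$ and $\omega(d)/d\to\infty$ as $d\downarrow0$. There are continuous maps $z\mapsto f_z\in\mathcal Q_n^c$ and $z\mapsto F_z\in\mathcal Q_{n+1}$ on $\mathcal C$ with the following properties.*

(a) *For $t>0$, the set $\{f_z=t\}$ is a $C^\infty$ hypersurface of positive curvature, and*
$$|f_z(x)-f_z(y)|\le\max\{2|x-y|,\ \omega(|x-y|)\}.$$
*The levels of $f_z$ that are not regular for the identity form a set of Hausdorff dimension zero.*

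(b) *The function $F_z$ is $C^\infty$ and its critical points are global minimizers. In particular, it is pseudoconvex.*

(c) *If $z\in A$, then $f_z$ and $F_z$ have regular scales.*

(d) *If $z\notin A$, then for every strictly increasing $\varphi$, continuous or not, each of $\varphi\circ f_z$ and $\varphi\circ F_z$ has an empty lower subdifferential at some point.*

The idea is to label the levels by elements of $\mathcal C$. A scale must grow in every interval, and the labels of the levels where it grows play the role of $\alpha$ in (5). The normal direction plays the role of $\beta$. We first give the construction and then prove two lemmas.

**Labels.** Choose a Borel map $\tau:[1,2]\to\mathcal C$ such that, for every finite binary word $\sigma$, the set
$$E_\sigma:=\{t:\tau(t)\text{ begins with }\sigma\}$$
has positive measure in every subinterval of $[1,2]$. To obtain $\tau$, list the pairs consisting of a rational subinterval and a word. Choose in these intervals pairwise disjoint nowhere dense compact sets of positive measure. On each of them let $\tau$ be the corresponding word followed by zeros, and elsewhere let $\tau$ be the zero sequence. We write $\alpha|k$ for the first $k$ terms of a sequence $\alpha$.

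**Directions.** A *node* is a nonempty finite sequence of integer triples
$$w=\big((m_1,a_1,b_1),\dots,(m_k,a_k,b_k)\big)$$
with $8\le m_1<\dots<m_k$, $a_i\in\{0,1\}$ and $0\le b_i\le m_i$. Put $m(w):=m_k$, $a(w):=(a_1,\dots,a_k)$ and $b(w):=(b_1,\dots,b_k)$. Only finitely many nodes have a given value of $m(w)$.

Fix $u_0\in\mathbb S\cap(0,\infty)^n$. By induction on the length of $w$, choose open caps $\Theta_w\subset\mathbb S\cap(0,\infty)^n$ avoiding $u_0$, and $C^\infty$ functions $\chi_w:\mathbb S\to[0,1]$ supported in $\Theta_w$, such that:

- distinct nodes of the same length have disjoint caps;
- $\chi_w=1$ on the caps of all proper extensions of $w$.

For each $u$, the nodes with $\chi_w(u)\ne0$ form a chain. If this chain is infinite, then $\chi_w(u)=1$ along it. By compactness, every infinite branch of nodes arises in this way from some $u$.

Fix $\gamma>0$ such that $\nabla^2_{\mathbb S}e+(\rho+e)\mathrm{Id}$ is positive definite whenever $\rho\ge1/2$, $e\in C^\infty(\mathbb S)$ and $\|e\|_{C^2}\le\gamma$. Then $\rho+e$ is the support function of a convex body with a $C^\infty$ positively curved boundary. This boundary is parametrized diffeomorphically by $u\mapsto(\rho+e(u))u+\nabla_{\mathbb S}e(u)$; see [15, §2.5].

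**Grids.** For $m\ge8$ choose a $C^\infty$ map $P_m:[0,1]\to[0,1]$ with $P_m'>0$ and $P_m(x)\ge x$, such that
$$P_m(x)=x\ \text{ near }0\text{ and on }[1-2/m,1],\qquad P_m(1/2)\ge1-3/m.$$
Put $\kappa_7:=1$ and $\kappa_m:=\min\{\kappa_{m-1},\min P_m'\}$.

We divide $[1,2]$ into closed intervals of equal length $\ell_m$, called *$m$-cells*. An $m$-cell $Q$ *has type* $\sigma$ if $|Q\setminus E_\sigma|\le\ell_m/m$. It then also has as a type every initial segment of $\sigma$. Choose a decreasing sequence $\ell_m\le2^{-m}\kappa_m$ so small that:

(i) $\ell_m\sum_{m(w)=m}\|\chi_w\|_{C^m}\le2^{-m}\gamma$;

(ii) the $m$-cells having no type of length $m$ have total length at most $2^{-m}$;

(iii) $\omega(d)\ge2d/\kappa_m$ for $0<d\le\ell_m$.

Condition (ii) can be met by the Lebesgue density theorem, because the sets $E_\sigma$ with $\sigma$ of length $m$ form a finite partition of $[1,2]$.

The *window* of an $m$-cell $[q,q+\ell_m]$ is its closed right-hand subinterval of length $(\ell_m)^m$. It is contained in $[q+(1-1/m)\ell_m,\,q+\ell_m]$. Let $W_m$ be the union of these windows, and let $Z$ be the set of points lying in infinitely many $W_m$. Since $\sum_m\ell_m^{\,m\varepsilon-1}<\infty$ for every $\varepsilon>0$, the set $Z$ has Hausdorff dimension zero.

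**Support functions.** Let $w$ be a node of length $k$ and let $m=m(w)$. An $m$-cell is *active for* $w$ if it has type $a(w)$ and lies in $W_{m_1}\cap\dots\cap W_{m_{k-1}}$. The second requirement is void when $k=1$. On each active cell $[q,q+\ell_m]$ put
$$\psi_w(q+\ell_mx):=\ell_m\big(P_m(x)-x\big),$$
and let $\psi_w=0$ elsewhere. Then $\psi_w$ is $C^\infty$, with $0\le\psi_w\le\ell_m$ and $\psi_w'\ge\kappa_m-1$. Its support misses $W_m$, whereas the supports belonging to proper extensions of $w$ lie in $W_m$. Thus *the supports are pairwise disjoint along every chain of nodes*.

Take $\Gamma$ as in (5). A node $w$ of length $k$ is *$z$-admissible* if the cylinder determined by $(z|k,a(w),b(w))$ meets $\Gamma$. For $t\geq0$ define
$$h_z(t,u):=t+\sum_{w\ z\text{-admissible}}\chi_w(u)\psi_w(t).\tag{6}$$
At most one term of the sum is nonzero at any $(t,u)$. By (i), the series and all its $u$-derivatives converge uniformly, and its $C^2$ norm in $u$ is at most $\gamma$. In particular, $h_z(t,u)$ is continuous in $(z,t,u)$.

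Fix $z$. If only finitely many admissible nodes have $\chi_w(u)\ne0$, put $Z_u:=\emptyset$. Otherwise these nodes $w_1,w_2,\dots$ form a branch $(m_k,\alpha_k,\beta_k)_{k\geq1}$, and $(z,\alpha,\beta)\in\Gamma$ because $\Gamma$ is closed. In that case put
$$Z_u:=\bigcap_kW_{m_k}\subset Z.$$
For $t\in Z_u$ we have $h_z(t,u)=t$. Off the compact null set $Z_u$, the function $h_z(\cdot,u)$ is locally a finite sum with positive derivative. Being also a limit of increasing functions, it is strictly increasing on $\mathbb R_+$.

By Section 2, $h_z$ defines a function $f_z\in\mathcal Q_n^c$. The identity fits every pair $(t,u)$ with $t>0$ and $t\notin Z_u$.

**Lemma 7** *If $z\in A$, then $f_z$ has a regular scale which is $1$-Lipschitz.*

**Proof.** Choose $\alpha$ such that $(z,\alpha,\beta)\notin\Gamma$ for all $\beta$. List the rational subintervals of $[1,2]$ as $(I_j)_{j\geq1}$, and choose compact sets of positive measure
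$$T_j\subset(I_j\cap E_{\alpha|j})\setminus Z.$$
Put $Y:=(\mathbb R_+\setminus[1,2])\cup\bigcup_jT_j$ and $\varphi(t):=|Y\cap[0,t]|$. This is a $1$-Lipschitz scale, so only the pairs $(t,u)$ with $t\in Z_u$ need attention.

Fix such a pair, and let $(m_k,\alpha'_k,\beta_k)_k$ be the branch of $u$. Then $\alpha'\ne\alpha$, so $\alpha'|L\ne\alpha|L$ for some $L$. The compact sets $T_1,\dots,T_L$ and the supports of $\psi_{w_1},\dots,\psi_{w_L}$ do not contain $t$. Choose $\delta>0$ such that they all miss $(t-\delta,t)$ and $t-\delta>1$. Then
$$Y\cap(t-\delta,t)\subset E_{\alpha|L}.\tag{7}$$

Let $s\in(t-\delta,t)$. If $h_z(s,u)=s$, then $\varphi(t)-\varphi(s)\le t-s=h_z(t,u)-h_z(s,u)$.

Otherwise $\psi_{w_k}(s)>0$ for exactly one $k$, and $k>L$. Write $m=m_k$ and $\ell=\ell_m$, and let $Q=[q,q+\ell]$ be the active cell containing $s$. Put $q':=q+(1-1/m)\ell$. The properties of $P_m$ give
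$$q<s\le h_z(s,u)\le q'-\ell/m.$$
Since $t\in W_m$ and $t>s$, we have $t\ge q'$. The cell $Q$ has type $\alpha'|k$, and $E_{\alpha'|k}$ misses $E_{\alpha|L}$. Hence (7) gives $|Y\cap(s,q')|\le\ell/m$, and
$$\varphi(t)-\varphi(s)\le\ell/m+(t-q')\le h_z(t,u)-h_z(s,u).$$
Thus $\varphi$ fits $(t,u)$. $\square$

**Lemma 8** *If $z\notin A$ and $\varphi$ is strictly increasing, there are $t\in[1,2]$ and $u\in\mathbb S\cap(0,\infty)^n$ such that $h_z(t,u)=t$ and $\varphi$ does not fit $(t,u)$.*

**Proof.** Since $h_z(t,u_0)=t$ for all $t$, we may assume that $\varphi$ fits $(t,u_0)$ for every $t\in[1,2]$. By Baire's theorem, there are an integer $r$ and an open interval $J\subset[1,2]$ in which the points $t$ satisfying
$$\varphi(t)-\varphi(s)\le r(t-s)\quad\text{for all }s\in[0,t)$$
are dense. Approximating any point of $J$ from the right by such points shows that $\varphi$ is $r$-Lipschitz on $J$.

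We first choose the level, without reference to any direction. We construct integers $8\le p_1<p_2<\cdots$ and $p_j$-cells $Q_j=[q_j,q_j+\ell_{p_j}]$ with the following properties:

- $Q_1\subset J$, and $Q_{j+1}$ lies in the window of $Q_j$;
- $Q_j$ has a type $\sigma_j$ of length $p_j$;
- the scale grows on $Q_j$ in the sense that
$$\varphi\big(q_j+\tfrac34\ell_{p_j}\big)-\varphi\big(q_j+\tfrac12\ell_{p_j}\big)\ge j\,\ell_{p_j}/p_j.\tag{8}$$

At step $j$, work in $J$ or in the interior of the preceding window. There $\varphi$ is Lipschitz and strictly increasing, so $\varphi'>0$ on a set of positive measure. By (ii) and the Borel–Cantelli lemma, this set contains a point $x$ such that, for all large $m$, an $m$-cell containing $x$ has a type of length $m$. The increment of $\varphi$ over the third quarter of that cell is $(\varphi'(x)/4+o(1))\ell_m$. Any sufficiently large $m$ can therefore serve as $p_j$.

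Let $t$ be the common point of the cells $Q_j$. It lies in the window of each of them.

We now choose the direction. By compactness of $\mathcal C$, there is $\alpha$ such that, for each $k$, infinitely many $\sigma_j$ begin with $\alpha|k$. Since $z\notin A$, there is $\beta$ with $(z,\alpha,\beta)\in\Gamma$. Choose $j_1<j_2<\cdots$ such that $\sigma_{j_k}$ begins with $\alpha|k$ and $m_k:=p_{j_k}\ge\beta_k$. Then $(m_k,\alpha_k,\beta_k)_k$ is a branch of $z$-admissible nodes $w_k$. Let $u$ be a direction with this branch.

We have $t\in Z_u$, so $h_z(t,u)=t$. The cell $Q_{j_k}$ is active for $w_k$. If $s_k$ is its midpoint, the bound on $P_{m_k}(1/2)$ and (8) give
$$h_z(t,u)-h_z(s_k,u)\le3\ell_{m_k}/m_k,\qquad\varphi(t)-\varphi(s_k)\ge j_k\,\ell_{m_k}/m_k.$$
As $j_k\to\infty$, inequality (1) fails for every $r$. $\square$

**Proof of Theorem 6.** *Step 1: the functions $f_z$.* The assertions in (a) about level sets and nonregular levels follow from the construction. Lemma 7 gives (c). For (d), take $(t,u)$ from Lemma 8 and the boundary point of $K_t$ with normal $u$. This is the only unit normal there, so Lemma 1 shows that the lower subdifferential is empty.

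To check the modulus of continuity, let $s<t$ and $m\ge7$. The terms of (6) with $m(w)>m$ have their sum in $[0,\ell_{m+1}]$, and the rest of (6) has $t$-derivative at least $\kappa_m$. Hence
$$h_z(t,u)-h_z(s,u)\ge\kappa_m(t-s)-\ell_{m+1}.$$
Take the least $m\geq7$ with $\ell_{m+1}\le d:=\kappa_m(t-s)/2$; it exists because $\ell_{m+1}/\kappa_m\to0$. Then $h_z(t,u)-h_z(s,u)\ge d$. If $m=7$, we have $t-s=2d$. If $m>7$, minimality gives $d<\ell_m$, so $t-s\le\omega(d)$ by (iii). Now (4) gives the estimate in (a).

For fixed $t>0$, the conditions $f_z(x)<t$ and $f_z(x)>t$ say that $\max_{u}(\langle u,x\rangle-h_z(t,u))$ is negative or positive, respectively. Both are open in $(z,x)$. So $f_z(x)$ is jointly continuous, and $z\mapsto f_z$ is continuous.

*Step 2: construction of $F_z$.* We use one more variable to move the singularities to infinity. Choose a convex $C^\infty$ function $p:\mathbb R\to\mathbb R_+$ with $p=0$ on $[2,\infty)$, $p''>0$ on $(-\infty,2)$ and $p(0)\le1/2$. Choose a $C^\infty$ function $\eta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put
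$$c_w(\zeta):=\eta(\zeta)\big(1-e^{-\varepsilon_w\zeta}\big),\qquad 0<\varepsilon_w\le1.$$
On bounded intervals, $c_w$ and each of its derivatives are $O(\varepsilon_w)$. So we can choose the numbers $\varepsilon_w$, independently of $z$, such that $\sum_wc_w\chi_w\psi_w$ converges absolutely in every $C^k$ norm on compact sets and
$$\sum_w\max_{[0,1]}|c_w''|\le\tfrac14\min_{[0,1]}p''.\tag{9}$$
For $t\geq0$ and $p(\zeta)\le t^2$ define
$$H(t,u,\zeta):=\sqrt{t^2-p(\zeta)}+\sum_{w\ z\text{-admissible}}c_w(\zeta)\chi_w(u)\psi_w(t),$$
and let
$$\widetilde K_t:=\{(x,\zeta):p(\zeta)\le t^2,\ \langle u,x\rangle\le H(t,u,\zeta)\text{ for all }u\in\mathbb S\}.$$

The sum in $H$ vanishes unless $1<t<2$ and $\zeta>1/2$. The square root is concave in $\zeta$, and for $t\in[1,2]$ its second derivative on $[0,1]$ is at most $-p''/4$. Each $c_w$ is concave on $[1,\infty)$, and $0\le\chi_w\psi_w\le1$. Together with (9), this shows that $H$ is concave in $\zeta$. Hence $\widetilde K_t$ is convex.

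In the region $t>9/10$, $\zeta>0$, the function $H$ is $C^\infty$. There the square root exceeds $1/2$ and has $t$-derivative at least $1$. At most one term of the sum contributes to $\partial_tH$, and its contribution exceeds $-1$. Thus $\partial_tH>0$. By (i), the matrix $\nabla^2_{\mathbb S}H+H\,\mathrm{Id}$ is positive definite. The map
$$(t,u,\zeta)\mapsto(Hu+\nabla_{\mathbb S}H,\ \zeta)$$
parametrizes the boundaries of the strictly nested sections of the sets $\widetilde K_t$. Its Jacobian is, up to sign, $\partial_tH\cdot\det(\nabla^2_{\mathbb S}H+H\,\mathrm{Id})\ne0$. It is therefore a diffeomorphism of this region onto $\{|x|^2+p(\zeta)>(9/10)^2,\ \zeta>0\}$.

Let $g_z(y):=\min\{t:y\in\widetilde K_t\}$ and $F_z:=g_z^2$. On the open set just described, $g_z$ is $C^\infty$ with nonzero gradient. Outside its subset $\{1\le|x|^2+p(\zeta)\le4,\ \zeta\ge1/2\}$, which is closed in $\mathbb R^{n+1}$, we have $F_z(x,\zeta)=|x|^2+p(\zeta)$. This proves (b) and shows that $F_z,g_z\in\mathcal Q_{n+1}$. Continuity in $z$ follows as in Step 1, with $H$ in place of $h_z$.

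*Step 3: scales for $F_z$.* Squaring is a scale, so it suffices to prove (c) and (d) for $g_z$. Let $\widetilde h(t,\cdot)$ be the support function of $\widetilde K_t$. Since $H\le h_z$ and $H\to h_z$ as $\zeta\to\infty$,
$$\widetilde h(t,(u,0))=h_z(t,u).\tag{10}$$

Let $z\in A$, take $\varphi$ from Lemma 7, and let $v$ be a unit normal of $\widetilde K_t$ with $t>0$. The last coordinate of $v$ is nonpositive, because $\widetilde K_t$ contains the ray $\{0\}\times[2,\infty)$. If it is zero, $\varphi$ fits $(t,v)$ by (10).

If it is negative, put $\delta(y):=\widetilde h(t,v)-\langle v,y\rangle$ for $y\in\widetilde K_t$. The points with $\delta(y)\le1$ form a bounded set, and $g_z(y+\delta(y)v)\ge t$. Since $F_z$ is Lipschitz on bounded sets, there is $\Lambda$ such that these points satisfy
$$t\,(t-g_z(y))\le t^2-F_z(y)\le\Lambda\,\delta(y).$$
When $\delta(y)>1$ we have $t-g_z(y)\le t\,\delta(y)$. Taking the infimum over $y\in\widetilde K_s$ shows that the identity fits $(t,v)$, and hence so does $\varphi$. This proves (c).

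Let $z\notin A$, let $\varphi$ be strictly increasing, and take $(t,u)$ from Lemma 8. Since $h_z(t,u)=t$, all terms of the sum in (6) vanish at $(t,u)$. Thus $H(t,u,2)=t$, and the supremum in (10) is attained at a point $y=(x,2)$ with $g_z(y)=t$. The boundary of $\widetilde K_t$ is smooth at $y$, so $(u,0)$ is its only unit normal there. By (10) and Lemma 1, $\partial^<(\varphi\circ g_z)(y)=\emptyset$. $\square$

Let $\mathcal R_n$ be the set of functions in $\mathcal Q_n$ that have a regular scale.

**Corollary 9** *For $n\ge2$, the set $\mathcal R_n$ is $\Sigma^1_2$-complete in $C(\mathbb R^n)$. Moreover, let $\mathcal K$ be either $\mathcal Q_n^c$ with $n\ge2$, or the set of $C^\infty$ pseudoconvex members of $\mathcal Q_n$ with $n\ge3$.*

(a) *There are no Polish spaces $P,P'$ and Borel set $B\subset C(\mathbb R^n)\times P\times P'$ such that, for all $f\in\mathcal K$,*
$$f\in\mathcal R_n\iff\forall p\in P\ \ \exists p'\in P'\ \ (f,p,p')\in B.$$

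(b) *There is no sequence of Borel maps $\Phi_j$ from $\mathcal K$ to the scales such that, for each $f\in\mathcal K\cap\mathcal R_n$, some $\Phi_j(f)$ is regular for $f$.*

*The same statements hold if regularity is replaced by the requirement that $\partial^<(\varphi\circ f)$ be nonempty everywhere.*

**Proof.** The set $\mathcal Q_n$ is coanalytic, as it is defined by Borel conditions and a universal quantifier over points. The scales form a $G_\delta$ subset of $C(\mathbb R_+)$. By continuity, the inequalities defining normals and lower subgradients need only be tested at rational points $y$ with $f(y)<f(x)$. So the following condition is Borel in $(f,\varphi,x,u)$: if $f(x)>0$ and $u$ is a unit normal at $x$, then $ru\in\partial^<(\varphi\circ f)(x)$ for some positive integer $r$.

It follows that the pairs $(f,\varphi)$ with $\varphi$ regular form a coanalytic set, and $\mathcal R_n$ is $\Sigma^1_2$. Theorem 6 gives completeness.

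Now apply Theorem 6 to a set $A$ that is not $\Pi^1_2$. A description as in (a) would make $A$ a $\Pi^1_2$ set. Maps as in (b) would make $A$ a countable union of coanalytic sets. Both are impossible.

For the last assertion, the existence of a lower subgradient of norm at most $r$ is a closed condition on $(f,\varphi,x)$, so the same upper bounds hold. Parts (c) and (d) of Theorem 6 cover both notions. $\square$

## 5 Multipliers for the mathematical programming problem

We finally fix the constraint functions and ask for one scale of the objective that provides multipliers for all right-hand sides. The answer depends on the number of constraints.

Let $f\in\mathcal Q_n^c$ and let $g$ be convex and of class $C^1$. Consider
$$(\mathcal M_b)\qquad\text{minimize }f(x)\ \text{ subject to }\ g(x)\le b$$
for $b$ in the interval $B:=(\inf g,\ \min_{K_0}g)$, assumed nonempty. These are the right-hand sides for which Slater's condition holds and the value $v(b)$ is positive.

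A solution $x$ is not a local minimizer of $f$. Hence $g(x)=b$, $\nabla g(x)\ne0$, and $v$ is strictly decreasing. The function $v$ is lower semicontinuous by compactness and upper semicontinuous by Slater's condition. So it maps $B$ homeomorphically onto an open interval $I$.

For $t=v(b)$, a hyperplane separating $K_t$ from $\{g\le b\}$ contains every solution. Thus
$$u(t):=-\nabla g(x)/|\nabla g(x)|$$
does not depend on the solution $x$ and is normal to $K_t$ there. By compactness it is continuous in $t$. Since $\mathbb R_+\partial^\le g(x)=\mathbb R_+\nabla g(x)$, the Kuhn–Tucker condition of [10] reads
$$0\in\partial^<(\varphi\circ f)(x)+\mathbb R_+\nabla g(x).\tag{11}$$

**Theorem 10** *There is a scale for which (11) holds at every solution of $(\mathcal M_b)$, for every $b\in B$, if and only if, for all $a<c$ in $I$,*
$$\inf\sum_{i=1}^k\Big(h(t_i,u(t_i))-h(t_{i-1},u(t_i))\Big)>0,$$
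*where the infimum is over the finite chains $a=t_0<\dots<t_k$ in $I$ with $t_k\ge c$.*

**Proof.** By Lemma 1, condition (11) says that $\varphi$ fits $(t,u(t))$. Sufficiency therefore follows from Proposition 5 with $U(t)=\{u(t)\}$.

Conversely, suppose that $\varphi$ fits all these pairs. For $r=1,2,\dots$, the sets of $t\in I$ satisfying (1) with $u=u(t)$ are closed in $I$ and cover it. By Baire's theorem one of them contains an interval $[a',c']\subset(a,c)$. Let $e$ be its midpoint.

Given a chain, let $t_i$ be its first term exceeding $c'$. If $t_{i-1}\le e$, the $i$-th summand is at least $\min_{u\in\mathbb S}(h(c',u)-h(e,u))$. If $t_{i-1}>e$, the summands with right endpoint in $[a',c']$ add up to at least $(\varphi(e)-\varphi(a'))/r$. Both bounds are positive and independent of the chain. $\square$

With two constraints the full complexity appears, even when they are linear.

**Corollary 11** *For $f\in\mathcal Q_2^c$ and $b\in\mathbb R^2$, consider the minimization of $f$ subject to $g_i(x):=b_i-x_i\le0$, $i=1,2$. Say that $f$ admits multipliers if there is a scale $\varphi$ such that, for every $b$ and every solution $x$, some $y_1,y_2\ge0$ satisfy*
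$$0\in\partial^<(\varphi\circ f)(x)+y_1\partial^\le g_1(x)+y_2\partial^\le g_2(x),\qquad y_1g_1(x)=y_2g_2(x)=0.$$
*Then the planar function $f_z$ of Theorem 6 admits multipliers if and only if $z\in A$. In particular, this property has no description of the form in Corollary 9(a).*

**Proof.** Let $z\in A$ and take a regular scale. The normal cone to the feasible set is generated by the gradients of the active constraints, and $\nabla g_i(x)\in\partial^\le g_i(x)$. So Proposition 2 provides multipliers when $f_z(x)>0$. When $f_z(x)=0$, the multipliers $y_1=y_2=0$ work.

Let $z\notin A$ and let $\varphi$ be any scale. By Lemmas 1 and 8, there is a point $x$ at which the lower subdifferential of $\varphi\circ f_z$ is empty and the normal $u$ to the sublevel set has positive coordinates. For $b=x$, the feasible set lies in $\{y:\langle u,y-x\rangle\ge0\}$. So $x$ is a solution, and no multipliers exist there. The last assertion follows by choosing $A$ not $\Pi^1_2$. $\square$

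## References

[1] H. Becker, Pointwise limits of subsequences and $\Sigma^1_2$ sets, Fund. Math. 128 (1987), 159–170.

[2] H. Becker, S. Kahane and A. Louveau, Some complete $\Sigma^1_2$ sets in harmonic analysis, Trans. Amer. Math. Soc. 339 (1993), 323–336.

[3] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553–603.

[4] G. Debreu, Least concave utility functions, J. Math. Econom. 3 (1976), 121–129.

[5] B. de Finetti, Sulle stratificazioni convesse, Ann. Mat. Pura Appl. 30 (1949), 173–183.

[6] W. Fenchel, *Convex Cones, Sets and Functions*, lecture notes, Princeton University, 1953.

[7] Y. Kannai, Concavifiability and constructions of concave utility functions, J. Math. Econom. 4 (1977), 1–56.

[8] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[9] F. Lara and A. Ramos, On optimality conditions for mathematical programming problems based on strong subdifferentials, arXiv:2604.12166 (2026).

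[10] N. T. H. Linh and J.-P. Penot, Optimality conditions for quasiconvex programs, SIAM J. Optim. 17 (2006), 500–510.

[11] A. Mas-Colell, The recoverability of consumers' preferences from market demand behavior, Econometrica 45 (1977), 1409–1430.

[12] M. Pedramfar, R. Khanna, C. J. Quinn and V. Aggarwal, Tilted convexity and an exact offline-online separation, arXiv:2611.03472 (2026).

[13] J.-P. Penot and C. Zălinescu, Elements of quasiconvex subdifferential calculus, J. Convex Anal. 7 (2000), 243–269.

[14] F. Plastria, Lower subdifferentiable functions and their minimization by cutting planes, J. Optim. Theory Appl. 46 (1985), 37–53.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[16] S. Suzuki, Optimality conditions and constraint qualifications for quasiconvex programming, J. Optim. Theory Appl. 183 (2019), 963–976.

[17] S. Todorčević and Z. Vidnyánszky, A complexity problem for Borel graphs, Invent. Math. 226 (2021), 225–249.
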